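# Limited-control protocols arbitrarily close to the optimal transport bound, and when they reach it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport gives the least work needed to drive an overdamped system between two potentials in finite time, provided that the whole potential can be shaped at will. An experimenter can usually vary only the amplitudes of a few fixed fields. We show that a bounded number of fields is enough to approach this minimum. For smooth potentials on $\mathbb R^n$ satisfying two moment conditions, ten auxiliary fields, designed for the given task and tolerance, bring the work arbitrarily close to it at any duration. Seven suffice for $n=2$ and five for $n\ge3$. For real-analytic end potentials, we then determine exactly when a fixed finite set of continuously differentiable fields loses nothing. The optimal transport map must be affine, and the initial potential must be polynomial along the stretched directions and exponential-polynomial along the translated direction. It follows that an analytic affine-control family with finite equilibrium second moments is either harmonic in the driven coordinates or, for almost every choice of endpoints and duration, has a gap that no finite set of added fields closes. For the quartic trap and the linearly biased double well, this gap persists for every nontrivial task.

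## I. Introduction

Finite-time protocols that minimize dissipation are now a central subject of stochastic thermodynamics [1,2], with uses ranging from free-energy estimation [3] to bit erasure [4]. When the potential may be an arbitrary function of position and time, the overdamped problem is solved by optimal transport [5,6], and the least work is expressed through the $L^2$-Wasserstein distance.

In practice, one varies the amplitudes of finitely many fixed fields. Schmiedl and Seifert solved this limited-control problem for harmonic traps [3]. Zhong and DeWeese treated general potentials with Pontryagin's principle [7]. They computed optimal protocols for a quartic trap and a biased double well, and explained the latter's non-monotonic protocols as approximations to the full-control solution. They later gave a geometric construction that is exact whenever the controls can express that solution [8].

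How much is lost by limiting the control has remained unclear. Quadratic fields lose nothing for Gaussian states [6,9,10], whereas in general infinitely many parameters are expected to be necessary [2,9]. Dissipation bounds for constrained or imperfect driving appear in [11,12]. Sawchuk and Sivak recently asked when a few well-chosen parameters achieve minimal dissipation, and obtained sufficient conditions from symmetry for finite Markov jump processes [13].

Here we answer this question for overdamped dynamics in $\mathbb R^n$, at any driving speed. The answer depends on whether the bound is to be approached or reached.

- Under two moment conditions, at most ten auxiliary fields approach the bound to any prescribed tolerance (Theorem 1). Their shapes depend on the task and the tolerance, but their number does not.
- For analytic end potentials, a fixed finite set of fields can lose nothing only for an explicit class of tasks with affine transport (Theorem 2).
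- Within an analytic affine-control family, those tasks have measure zero unless the family is harmonic (Theorem 3).

Section II fixes the setting. Section III constructs the near-optimal protocols. Sections IV and V treat exact optimality, first for one task and then for a family. Section VI applies the results to the examples of [7], and Sec. VII discusses their scope. Three technical steps are given in the Supplementary Information.

## II. Setup

We set the inverse temperature and the diffusion coefficient to one. A *task* consists of smooth potentials $U_i,U_f$ on $\mathbb R^n$ and a duration $T>0$. We always assume that the Boltzmann densities $\mu\propto e^{-U_i}$ and $\rho_f\propto e^{-U_f}$ exist, and that $\mu$ has a finite second moment.

A *process* is a weakly continuous curve of probability measures $\rho_t$ with $\rho_0=\mu$, together with a velocity field $v_t$ such that $\partial_t\rho+\nabla\cdot(\rho v)=0$ in distributions. Its excess work is

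$$W_{\rm ex}=\Sigma+D(\rho_T|\rho_f),\qquad \Sigma=\int_0^T\langle|v_t|^2\rangle\,dt. \tag{1}$$

Here $D$ is relative entropy, and unlabeled averages are over $\rho_t$. Equation (1) is the usual rewriting of $W-\Delta F$, including jumps of the potential from $U_i$ at $t=0$ and to $U_f$ at $t=T$ [5,8]. Its minimum over all processes is

$$W_{\rm full}=\min_\rho\left[\mathcal W(\mu,\rho)^2/T+D(\rho|\rho_f)\right], \tag{2}$$

where $\mathcal W$ is the $L^2$-Wasserstein distance. This functional is strictly convex and has weakly compact sublevel sets, so it has a unique minimizer $\rho^*$.

We use two standard facts [14].

**(T1)** Every process satisfies $\mathcal W(\rho_s,\rho_t)^2\le|t-s|\Sigma$. Equality at $(s,t)=(0,T)$ holds only for constant-speed straight-line motion along the optimal map.

**(T2)** A sequence of processes with bounded $\Sigma$ has a subsequence converging to a process. The measures $\rho_t$ converge weakly, uniformly in $t$, the currents $\rho v$ converge weakly in space-time, and $\Sigma$ and $W_{\rm ex}$ are lower semicontinuous.

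As in [7], limited control means an affine-control family

$$U_\lambda=U_0+\sum_{a=1}^m\lambda_aV_a, \tag{3}$$

with $U_0$ and the *fields* $V_a$ continuously differentiable. A process is generated by a protocol $\lambda(t)$ if $\rho v=-\nabla\rho-\rho\nabla U_{\lambda(t)}$ for almost every $t$. Explicitly,

$$\langle X\cdot\nabla U_{\lambda(t)}\rangle=\langle\nabla\cdot X\rangle-\langle X\cdot v\rangle \tag{4}$$

for all smooth compactly supported vector fields $X$. We impose no bound or continuity on $\lambda(t)$.

The *gap* of the family is the infimum of $W_{\rm ex}-W_{\rm full}$ over these processes. The two end jumps are always allowed. If $U_0=U_i$ and both end potentials are required to belong to the family, one adds the field $U_f-U_i$.

## III. Near-optimal protocol derivation

In this section we also assume that

$$\langle e^{c_0|U_f-U_i|}\rangle_\mu<\infty\quad\text{for some }c_0>0. \tag{5}$$

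We seek a protocol with nearly minimal work that uses a bounded number of fields. The plan is to load the distribution almost reversibly into a fine lattice of deep wells, move every well at its own nearly constant velocity, and unload. The main difficulty is to move arbitrarily many wells at once with a fixed number of amplitudes.

### A. Reduction to a cycle

We leave $U_i$ on, add a cycle $w_t=\sum_a\lambda_a(t)V_a$ with $\lambda$ Lipschitz and $\lambda(0)=\lambda(T)=0$, and finally switch to $U_f$. For now the fields need only be bounded and locally Lipschitz.

With $\rho=he^{-w}\mu$, the Fokker–Planck equation reads

$$\partial_t(he^{-w}\mu)=\nabla\cdot(e^{-w}\mu\nabla h).$$

Variational parabolic theory [15] gives a unique solution in $L^2(0,T;H^1(\mu))$, and the maximum principle bounds it above and away from zero. Testing with $\ln h$ gives

$$W_{\rm cyc}:=\int_0^T\langle\partial_tw\rangle\,dt=\Sigma+D(\rho_T|\mu)\ge\Sigma. \tag{6}$$

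The weak form of the equation contains no spatial derivative of $w$. Suppose we approximate the fields pointwise by uniformly bounded smooth functions of compact support. The energy bound and uniqueness then give convergence of $W_{\rm cyc}$ and weak convergence of $\rho_T$. We may therefore smooth the fields at the end.

Fix $\delta>0$. Section SM.1 provides a smooth diffeomorphism $\Phi$, equal to the identity outside a ball, such that

$$\mathcal C+D(\nu|\rho_f)\le W_{\rm full}+\delta,\qquad \nu=\Phi_\#\mu,\quad \mathcal C=\langle|\Phi(x)-x|^2\rangle_\mu/T. \tag{7}$$

Note that $D(\nu|\mu)=\langle k\rangle_\mu$, where $k=U_i\circ\Phi-U_i-\ln\det\nabla\Phi$ is continuous and compactly supported. We will construct a sequence of cycles with

$$\rho_T\to\nu\ \text{weakly},\qquad \limsup W_{\rm cyc}\le\mathcal C+D(\nu|\mu). \tag{8}$$

This is sufficient. Since $\ln(\nu/\mu)$ is bounded and continuous, Eqs. (6) and (8) give $\limsup[\Sigma+D(\rho_T|\nu)]\le\mathcal C$. By (T1), (2) and (7),

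$$\liminf\Sigma\ge\mathcal W(\mu,\nu)^2/T\ge\mathcal C-\delta.$$

Hence $\limsup D(\rho_T|\nu)\le\delta$. For $F=\ln(\nu/\rho_f)$ and any level $L$, the entropy inequality gives

$$\langle F\rangle_{\rho_T}\le\langle\min(F,L)\rangle_{\rho_T}+c_0^{-1}\left[D(\rho_T|\nu)+\ln\langle e^{c_0(F-L)_+}\rangle_\nu\right].$$

Pass to the limit along the sequence, and then let $L\to\infty$ using (5). Since $W_{\rm ex}=\Sigma+D(\rho_T|\nu)+\langle F\rangle_{\rho_T}$, we obtain

$$\limsup W_{\rm ex}\le W_{\rm full}+\delta+\delta/c_0. \tag{9}$$

### B. Loading and unloading a lattice

Write $\operatorname{div}_\mu X=\nabla\cdot X-X\cdot\nabla U_i$. Section SM.2 gives a diffeomorphism $\Theta$ of $\mathbb R^n$ for which the columns $Y_1,\dots,Y_n$ of $(\nabla\Theta)^{-1}$, and the functions $\operatorname{div}_\mu Y_l$, are bounded. The same holds for $\Theta\circ\Phi^{-1}$. For small $\eta>0$, define

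$$P(x)=\operatorname{dist}\big(\Theta(x)/\eta^2,\mathbb Z^n\big)^2,\qquad R=P\circ\Phi^{-1}.$$

The zeros $x_j$ of $P$ and $y_j=\Phi(x_j)$ of $R$ are the initial and final *wells*. Below we perturb $\Theta$ and $\Phi$ near finitely many wells, by at most $\eta$ in $C^2$. This does not affect the bounds or the limit $\eta\to0$. Constants $C$ are independent of $\eta$ and of the amplitude $A$ introduced next. Primed constants may depend on $\eta$ but not on $A$.

The cycle has three stages.

1. On $[0,\eta]$, $w=aP$, where $a$ rises from $0$ to $A$ with $(1+a)^{-1/2}$ linear in time.
2. On $[\eta,T-\eta]$, $w=aG_t$ with $a=Ae^{-\kappa(t-\eta)}$. The shapes $G_t$ and the rate $\kappa\ge0$ are chosen below, independently of $A$.
3. On $[T-\eta,T]$, $w=aR$, where $a$ falls from $A'=Ae^{-\kappa(T-2\eta)}$ to $0$, again with $(1+a)^{-1/2}$ linear.

We first estimate stage 1. Let $E(a)$ be the mean of $z^2$ under the weight $e^{-az^2}$ on $[-\frac12,\frac12]$, and put

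$$\psi_a(z)=e^{az^2}\int_0^z\big(E(a)-s^2\big)e^{-as^2}ds .$$

This function is odd, is nonnegative on $[0,\frac12]$, vanishes at $\pm\frac12$, and solves $2az\psi_a-\psi_a'=z^2-E(a)$. The identity

$$\int_0^z\Big(\frac1{2a}-s^2\Big)e^{-as^2}ds=\frac{z}{2a}e^{-az^2}$$

shows that $E(a)\le1/(2a)$ and $|\psi_a(z)|\le|z|/(2a)$. Using $E\le\frac14$ when $a\le1$, we get $E(a)\le1/(1+a)$ and $|\psi_a(z)|\le|z|/(1+a)$ for all $a\geq0$.

Extend $\psi_a$ periodically and set $X=\eta^2\sum_l\psi_a(\Theta_l/\eta^2)Y_l$. Then

$$aX\cdot\nabla P-\operatorname{div}_\mu X=P-nE(a)-\eta^2\sum_l\psi_a\operatorname{div}_\mu Y_l .$$

The field $X$ is locally Lipschitz, and both it and the right side are bounded. A cutoff therefore extends (4) to $X$. With $N_t=1+\langle|v|^2\rangle^{1/2}$, we find

$$|\langle P\rangle-nE(a)|\le B\langle P\rangle^{1/2},\qquad B=C\eta^2N_t/(1+a).$$

This implies $\langle P\rangle^{1/2}\le(nE)^{1/2}+B$, so

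$$|\langle P\rangle-nE(a)|\le C\eta^2N_t^2(1+a)^{-3/2}. \tag{10}$$

The same estimate holds for $R$ in stage 3. In both stages $|\dot a|\le2(1+a)^{3/2}/\eta$, so their combined work is at most

$$n\int_{A'}^AE(a)\,da+C\eta(1+\Sigma). \tag{11}$$

Since $2aE(a)\to1$, the first term tends to $\frac n2\kappa(T-2\eta)$ as $A\to\infty$.

### C. Moving the wells in two or more dimensions

Choose an open ball $\mathcal B$, of radius bounded independently of $\eta$, that contains the support of $\Phi-\mathrm{id}$ and has no well on its boundary. Let $J$ be the finite set of wells inside it. Take a smooth compactly supported cutoff $0\le\zeta\le1$ that equals one on $\mathcal B$ and has no other well in its support.

We construct shapes with the following properties.

**(G1)** $G_t$ is a continuous, piecewise smooth path from $P$ to $R$ in the span of $m_n$ fields, and $G_t=P$ outside $\operatorname{supp}\zeta$. Here $m_1=10$, $m_2=7$, and $m_n=5$ for $n\ge3$.

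**(G2)** There are piecewise smooth, non-colliding paths $\gamma_j$ from $x_j$ to $y_j$, constant for $j\notin J$. The shape $G_t$ is smooth near $\gamma_j(t)$ and has a nondegenerate local minimum there. Moreover,

$$\int|\dot\gamma_j|^2dt\le|y_j-x_j|^2/T+C\eta .$$

**(G3)** If $n\ge2$, then $G_t\ge0$, and its zeros are exactly the points $\gamma_j(t)$.

Put $z_j(s)=x_j+s(y_j-x_j)$ for $s\in[0,1]$. For $n\ge2$, perturb $\Phi$ so that the points $y_j$, $j\in J$, are in general position. If $n\ge3$, the segments $z_j([0,1])$ are then disjoint. If $n=2$, no three meet, and no two paths reach the same point at the same $s$.

Choose smooth cutoffs $0\le\chi_j\le1$ supported in $\mathcal B$ and equal to one near the $j$th segment. We can arrange that each point lies in at most one support for $n\ge3$, and at most two for $n=2$. Define

$$G(x,s)=(1-\zeta)P+\zeta\prod_{j\in J}\Big[1-\chi_j(x)+\chi_j(x)|x-z_j(s)|^2\Big].$$

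This function is nonnegative and vanishes exactly at the wells, with positive-definite Hessian. It is a polynomial in $s$ of degree at most two for $n\ge3$, and at most four for $n=2$. Its coefficients, together with $P$ and $R$, give five or seven fields.

Interpolate linearly from $P$ to $G(\cdot,0)$ in time $\eta$. Then run $s$ uniformly for time $T-4\eta$, and interpolate from $G(\cdot,1)$ to $R$ in time $\eta$. Convex combinations preserve common nondegenerate zeros, so (G1)–(G3) hold.

### D. Moving the wells in one dimension

On a line, many wells must pass through the same point, so a different construction is needed. The paths $z_j$, $j\in J$, do not cross because $\Phi$ is increasing. Let $d_0>0$ be a lower bound on their separation.

Perturb $\Theta$ so that these $x_j$ are rational. Choose a rational $q>1$ close enough to one that a perturbation of $\Phi$ gives

$$p_j:=y_j-x_j=\pm q^{k_j},\qquad k_j\in\mathbb Z .$$

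Let $\bar k=\max_j|k_j|$. We use one device for most values of $s$ and another for the rest.

*Simultaneous motion.* For a large integer $K$, choose a positive integer $Q$ such that $q^kQ$ and all $q^kQx_j$ are integers for $|k|\le K+\bar k$. Define

$$h_k(x)=\cos(2\pi q^kQx),\qquad \tau(x)=\max_{|k|\le K}h_k(x).$$

Then

$$\tau(z_j(s))=\max_{|k-k_j|\le K}h_k(s).$$

Thus all the wells see the same sequence of numbers through slightly shifted windows. The maximum of such a window is usually insensitive to the shift, which is the idea behind Broder's min-wise hashing [16].

Call $s$ *good* if the maximum of $h_k(s)$ over $|k|\le K+\bar k$ is attained at a single index $k_*$, with $|k_*|\le K-\bar k$ and $h_{k_*}'(s)\ne0$. The good set is open, and its measure tends to one as $K\to\infty$.

To prove the latter, fix $\epsilon>0$ and take $s$ uniform on $[0,1]$. Each of the $4\bar k$ outer terms exceeds $1-\epsilon$ with probability $O(\sqrt\epsilon)$. Choose an integer $L$ so large that the mean of $(1+\cos\vartheta)^L$ exceeds $(2-\epsilon)^L$. The variables $(1+h_k)^L$ all have that mean, and two of them are uncorrelated when $q^{|k-l|}>L$. Their average over the inner indices therefore converges to that mean in probability. So some inner term exceeds $1-\epsilon$ with probability tending to one. Ties and zeros of derivatives exclude only finitely many $s$, and $\epsilon$ was arbitrary.

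On a closed interval of good values, $k_*$ is constant and $\tau(z_j(s))=h_{k_*}(s)$ for every $j$. Near $z_j(s)$, the function $\tau$ equals $h_{k_*-k_j}$ and has nonzero derivative. Hence the single shape

$$\big(\tau(x)-h_{k_*}(s)\big)^2$$

has a nondegenerate zero at every $z_j(s)$. Choose finitely many disjoint closed good intervals with rational endpoints, leaving a remainder of measure at most $\varepsilon$.

*Motion of one well at a time.* Put $b=(d_0/4)^2$. Divide the remainder into intervals $I$ with rational endpoints and with $|p_j||I|\le\sqrt b/4$ for all $j$. Choose $\omega\in2\pi\mathbb N$ large, so that all well positions at partition points lie in $(2\pi/\omega)\mathbb Z$.

To move the well currently at $x_*$, use

$$(x-x_*)^2(1-\cos\omega x)+b\big(1-\cos(\omega x-\alpha)\big),$$

with $\alpha$ increasing or decreasing from zero. This equals $(x-x_*)^2+b-|Z|\cos(\omega x-\vartheta)$, where

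$$Z=(x-x_*)^2+be^{-i\alpha}=|Z|e^{-i\vartheta}.$$

In the inner region $|x-x_*|\le\sqrt b/2$, choose the continuous phase with $|\vartheta-\alpha|<\pi/2$. In the outer region $|x-x_*|\ge2\sqrt b$, choose it with $|\vartheta|<\pi/2$. In both regions $|Z|\ge3b/4$ and $|\partial_\alpha\vartheta|\le4/3$.

For large $\omega$, the implicit function theorem gives nondegenerate minima in these parts of $\mathcal B$, at $\omega x-\vartheta\in2\pi\mathbb Z+O(1/\omega)$. They satisfy $|dx/d\alpha|\le2/\omega$. When $\alpha\in2\pi\mathbb Z$, they are zeros at the lattice points. Thus running $\alpha$ to $\omega p_j|I|$ advances the selected well by exactly $p_j|I|$. All the other wells stay in the outer region and return to their starting points.

Do this for each well in turn, allotting it an $s$-interval of length $|I|/|J|$. All speeds are at most $2|J|\max_j|p_j|$. The remainder therefore contributes at most $4\varepsilon|J|^2\max_jp_j^2$ to each action. We make this smaller than $\eta$ by the choice of $\varepsilon$.

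Multiply each of the shapes above by $\zeta$ and add $(1-\zeta)P$. Consecutive shapes, including $P$ at the start and $R$ at the end, have common nondegenerate zeros at the current well positions. Join them by linear interpolation during pauses of total duration $2\eta$, and run $s$ for the remaining time $T-4\eta$. This gives (G1) and (G2), with the ten fields

$$P,\quad R,\quad (1-\zeta)P,\quad \zeta,\quad \zeta\tau,\quad \zeta\tau^2,\quad \zeta\cos\omega x,\quad \zeta\sin\omega x,\quad \zeta x(1-\cos\omega x),\quad \zeta x^2(1-\cos\omega x).$$

### E. Work of the moving stage

Choose radii $r_j$ so that the balls of radius $2r_j$ about $\gamma_j(t)$ are disjoint, with $G_t$ smooth and uniformly convex on each. Take them inside $\mathcal B$ for $j\in J$, and outside $\operatorname{supp}\zeta$ otherwise. Let $0\le\theta_j\le1$ be a smooth function of $x-\gamma_j(t)$, supported in this ball and equal to one within radius $r_j$.

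For $n\ge2$, (G3) and compactness allow us to choose $\kappa$ so that $\partial_tG\le\kappa G$ outside the balls of radius $r_j$, $j\in J$. For $n=1$, take $\kappa=0$.

Set $g_j(t)=G_t(\gamma_j(t))$ and $f_j=a(G_t-g_j)$. The function $\partial_tf_j$ vanishes at $\gamma_j$, and $\nabla f_j$ is a smooth invertible matrix times $x-\gamma_j$. So there is a smooth vector field $\xi_j$ on the ball, independent of $A$, with

$$\partial_tf_j+\xi_j\cdot\nabla f_j=0.$$

Differentiating this relation once and twice at the minimum gives

$$\xi_j(\gamma_j)=\dot\gamma_j,\qquad (\nabla\cdot\xi_j)(\gamma_j)=-\tfrac12\tfrac{d}{dt}\ln\det\nabla^2f_j(\gamma_j). \tag{12}$$

For a finite set $J'\supseteq J$, put $X=\sum_{j\in J'}\theta_j\xi_j$. We claim that, as $A\to\infty$,

$$\int_\eta^{T-\eta}\langle\partial_tw\rangle\,dt\le\int_\eta^{T-\eta}\big(\langle X\cdot v\rangle-\langle\operatorname{div}_\mu X\rangle\big)dt+o(1). \tag{13}$$

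For $n\ge2$, we have $g_j=0$, and the choice of $\kappa$ gives $\partial_tw\le\sum_{J'}\theta_j\partial_tw=-X\cdot\nabla w$. Equation (4) then proves (13).

For $n=1$, we must show that few particles leave the wells. Let $\mathcal I$ be an interval containing $\operatorname{supp}\zeta$ whose endpoints are stationary wells, and let $\mathcal L$ be the backward generator. In stage 1, the function $F=P^4\mathbf 1_{\mathcal I}$ has only concave kinks, and

$$\mathcal LF\le(C'P^3-c'aP^4)\mathbf 1_{\mathcal I}\le-\tfrac12c'aF+C''a^{-3}.$$

The amplitude exceeds $A/2$ for a time of order $A^{-1/2}$. Gronwall's inequality thus gives $\langle F\rangle_{\rho_\eta}=O(A^{-4})$.

In stage 2, let $d$ be the distance to the nearest $\gamma_j(t)$, and let $r$ be the least radius $r_j$ of a well in $\mathcal I$. The function $F=\min(d,r)^8\mathbf 1_{\mathcal I}$ again has only concave kinks. Where it is not locally constant,

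$$(\partial_t+\mathcal L)F\le C'd^6-c'Ad^8\le C''A^{-3}.$$

So the probability of $\{d\ge r\}\cap\mathcal I$ stays $O(A^{-3})$. This set contributes $O(A^{-2})$ to the work, and $\frac d{dt}\langle\theta_j\rangle=O(A^{-2})$ for $j\in J$. Since $g_j$ vanishes at both ends of the stage, integration by parts gives $A\int\dot g_j\langle\theta_j\rangle dt=O(A^{-1})$. The remaining work is $-\int\langle X\cdot\nabla w\rangle dt$, which proves (13).

The right side of (13) is at most $C'(1+\sqrt\Sigma)$. For small fixed $\eta$, Eqs. (6), (11) and (13) therefore bound $\Sigma$ and $W_{\rm cyc}$ uniformly in $A$. Use (T2) to pass to a subsequence with limiting process $(\bar\rho,\bar v)$ and limiting work $\bar W$.

Equation (10) gives $\langle P\rangle\le CN_t^2/(1+a)$ in stage 1. Hence $\int_{\eta-s}^\eta\langle P\rangle_{\bar\rho_t}dt\le C's^2$, and continuity in time shows that

$$\bar\rho_\eta=\sum_j\pi_j\delta_{x_j},\qquad \sum_j\pi_j=1 .$$

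Applying (4) to $\theta_j\,(x-\gamma_j)$ shows that $\int\langle\theta_j|x-\gamma_j|^2\rangle dt\to0$ in stage 2. Thus $\bar\rho_t$ charges $\{\theta_j>0\}$ only at $\gamma_j(t)$. Testing the continuity equation with $\theta_j$ and $\theta_j\,(x-\gamma_j)$ shows that this atom keeps its mass $\pi_j$ and has velocity $\dot\gamma_j$.

The Hessians of $P$ at $x_j$ and of $R$ at $y_j$ have determinants in the ratio $(\det\nabla\Phi(x_j))^2$. By (12), the right side of (13) therefore converges to

$$\sum_{j\in J'}\pi_j\Big[\int|\dot\gamma_j|^2dt+k(x_j)-\tfrac n2\kappa(T-2\eta)\Big].$$

Let $J'$ exhaust the wells and add (11). The terms containing $\kappa$ cancel, leaving

$$\bar W\le\Big\langle|\Phi(x)-x|^2/T+k\Big\rangle_{\bar\rho_\eta}+C\eta(1+\bar W).$$

In particular, $\bar W$ is bounded as $\eta\to0$. By (T1), $\bar\rho_\eta\to\mu$, and $\bar\rho_T$ has the same limit $\nu$ as $\bar\rho_{T-\eta}=\Phi_\#\bar\rho_\eta$. A diagonal sequence, with its fields smoothed as in Sec. III A, satisfies (8). Together with (9), this proves our first result.

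**Theorem 1.** *Let $(U_i,U_f,T)$ be a task on $\mathbb R^n$ satisfying (5). Put $m=10$ if $n=1$, $m=7$ if $n=2$, and $m=5$ if $n\ge3$. For every $\delta>0$ there are smooth compactly supported fields $V_1,\dots,V_m$ and Lipschitz amplitudes, vanishing at $0$ and $T$, with the following property. The protocol $U_i+\sum_a\lambda_a(t)V_a$, followed by the switch to $U_f$, has*

$$W_{\rm ex}\le W_{\rm full}+\delta .$$

## IV. Exactly optimal protocol derivation

We now ask when one fixed finite family has zero gap. In this section $U_i$ and $U_f$ are real-analytic, and (5) is not needed. The fields remain arbitrary $C^1$ functions.

Section SM.3 shows that the optimal map from $\mu$ to $\rho^*$ is an analytic diffeomorphism $x+Tp(x)$. Here $p=\nabla\varphi$, the Hessian $H=\nabla^2\varphi$ satisfies $1+TH>0$, and

$$U_f(x+Tp)+T|p|^2+2\varphi=U_i+\ln\det(1+TH)+\text{const}. \tag{14}$$

The unique optimal process is $\rho_t^*=(x+tp)_\#\mu$. Its velocity is $\nabla\varphi_t$, where $\varphi_t(x+tp)=\varphi+t|p|^2/2$. It is generated by the potential $-\ln\rho_t^*-\varphi_t$. Up to a constant, this is the function $u_t$ defined by

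$$u_t(x+tp(x))=U_i(x)-\varphi(x)-\tfrac t2|p(x)|^2+\ln\det(1+tH(x))=:B_x(t). \tag{15}$$

Each $u_t$, $0\le t\le T$, is analytic on all of $\mathbb R^n$.

### A. Zero gap is a finite-rank condition

If the functions $u_t$ span a finite-dimensional space, a basis of that space gives a family with zero gap.

Conversely, suppose that (3) has zero gap, and take a minimizing sequence of processes. By (T1), (T2) and uniqueness in (2), a subsequence converges to the optimal process.

We may assume that the gradients $\nabla V_a$ are linearly independent, and hence independent on some ball. Choose smooth vector fields $X_b$ that uniformly approximate $\nabla V_b$ times a cutoff of this ball. Since $\rho_t^*$ is positive and continuous, the matrix $\langle X_b\cdot\nabla V_a\rangle_{\rho_t^*}$ is invertible, uniformly in $t$. The same is true far enough along the minimizing sequence. Equation (4) then gives

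$$|\lambda(t)|\le C\big(1+\langle|v_t|^2\rangle^{1/2}\big),$$

so a subsequence of protocols converges weakly in $L^2(0,T)$.

For every test field $X$, the averages $\langle X\cdot\nabla V_a\rangle$ converge uniformly in time. We may therefore pass to the limit in (4), and find $\nabla u_t=\nabla U_{\lambda(t)}$ for almost every $t$. By continuity, every $u_t$ lies in the span of $1,U_0,V_1,\dots,V_m$.

### B. Finite rank forces affine transport

The key observation concerns times outside $[0,T]$. If the straight-line motion is continued, neighboring trajectories focus at $t=-1/h$ for each nonzero eigenvalue $h$ of $H(x)$. At these times $B_x$ has a logarithmic singularity. We show that finite rank permits only finitely many such times.

Let $g_1,\dots,g_l$ be a basis of the span of the $u_t$. These functions are analytic on $\mathbb R^n$, whatever the original fields were. Choose points $x_1,\dots,x_l$ with $\det[g_a(x_j)]\ne0$, and let $x_0$ be arbitrary. By (15), the $l+1$ rows

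$$\Big(B_{x_j}(t),\ g_1(x_j+tp(x_j)),\ \dots,\ g_l(x_j+tp(x_j))\Big),\qquad 0\le j\le l,$$

have zero determinant for $t\in[0,T]$. Expanding along the first column gives

$$D_0(t)B_{x_0}(t)=\sum_{j=1}^lD_j(t)B_{x_j}(t), \tag{16}$$

where every $D_j$ is analytic on the whole real line and $D_0(0)\ne0$.

The $D_j$ extend holomorphically to a neighborhood of that line, and the $B_{x_j}$ extend to the upper half-plane. Thus (16) continues along the upper side of the real axis.

Suppose that $h\ne0$ is an eigenvalue of $H(x_0)$, but of none of $H(x_1),\dots,H(x_l)$. Then (16) extends $B_{x_0}$ meromorphically to a disc about $-1/h$. By (15), its derivative has a nonzero residue there, equal to the multiplicity of $h$. This is impossible for the derivative of a meromorphic function.

So the eigenvalues of $H(x)$ lie in one finite set, and by continuity they are constant. In particular, $H$ is bounded and $\Delta\varphi$ is constant. The entries of $H$ are then bounded harmonic functions, so they are constant by Liouville's theorem. Hence $\varphi$ is *quadratic*, by which we always mean a polynomial of degree at most two.

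### C. Which affine transports have finite rank

For quadratic $\varphi$, Eq. (14) becomes

$$U_f(x+T\nabla\varphi)=U_i(x)-2\varphi-T|\nabla\varphi|^2+\text{const}. \tag{17}$$

Conversely, any quadratic $\varphi$ with $1+TH>0$ that solves (17) gives the optimum. Indeed, convexity gives $|y-x|^2/T\ge2\varphi_T(y)-2\varphi(x)$, with equality at $y=x+Tp(x)$. The functional (2) is therefore at least

$$2\langle\varphi_T\rangle_\rho-2\langle\varphi\rangle_\mu+D(\rho|\rho_f).$$

This expression is minimized by $\rho\propto\rho_fe^{-2\varphi_T}$, which equals $(x+Tp)_\#\mu$ by (17).

Shift the origin so that $p=Hx+b$ with $Hb=0$. Write $x=(y,z)$, where $y$ consists of eigen-coordinates with eigenvalues $h_k\ne0$, and $z\in\ker H$. Up to quadratic terms,

$$u_t(y,z)=U_i\big((1+tH)^{-1}y,\ z-tb\big).$$

Let $c_\alpha(z)$ be the Taylor coefficients of $U_i$ in $y$. Finite rank implies that all the functions

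$$t\mapsto\prod_k(1+th_k)^{-\alpha_k}\,c_\alpha(z-tb)$$

lie in one finite-dimensional space.

For fixed $\alpha$, the analytic functions $t\mapsto c_\alpha(z-tb)$ span a finite-dimensional translation-invariant space. They therefore solve a common linear ODE with constant coefficients. If $c_\alpha\not\equiv0$, their complex span contains an exponential $e^{\omega_\alpha t}$.

The functions $\prod_k(1+th_k)^{-\alpha_k}e^{\omega_\alpha t}$ thus have finite-dimensional span, so their poles have bounded order. Only finitely many $c_\alpha$ can be nonzero. Conversely, finitely many coefficients, each solving such an ODE, give finite rank. We have proved the following characterization.

**Theorem 2.** *Consider a task with real-analytic $U_i$ and $U_f$. Some finite family (3) has zero gap if and only if there is a quadratic $\varphi$ such that:*

1. *$1+T\nabla^2\varphi>0$ and Eq. (17) holds.*
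2. *Writing $\nabla\varphi=H(x-x_0)+b$ with $Hb=0$, the potential $U_i$ is a polynomial in the coordinates along the range of $H$, with coefficients depending on the other coordinates. Moreover, $\Pi(b\cdot\nabla)U_i=0$ for some nonzero polynomial $\Pi$.*

*In that case (15) is an optimal protocol. Otherwise every finite family has a strictly positive gap.*

## V. Harmonic rigidity

We next consider all the tasks offered by one family. Let $U_0$ and the $V_a$ be real-analytic. Let $\Lambda\subset\mathbb R^m$ be an open convex set on which the Boltzmann density of $U_\lambda$ exists and has a finite second moment. The tasks are indexed by

$$(\lambda,\lambda',T)\in\mathcal T=\Lambda\times\Lambda\times(0,\infty).$$

Call the family *harmonic* if, for some orthogonal splitting $\mathbb R^n=S\oplus S^\perp$, each $V_a$ is a quadratic function of $x_S$, and $U_0$ is a quadratic function of $x_S$ plus a function of $x_{S^\perp}$.

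Let $\mathcal A\subset\mathcal T$ be the set of tasks satisfying condition 1 of Theorem 2. We show first that $\mathcal A$ is either null or everything, and then that the second case forces a harmonic family.

### A. The affine tasks form an analytic set

Absorb the constant in (17) into $\varphi$. The solution is then unique by Sec. IV C. With $M=1+TH$, the gradient of (17) is

$$M\big[\nabla U_{\lambda'}(x+Tp)+2p\big]=\nabla U_\lambda(x). \tag{18}$$

The set $\mathcal A$ is closed, and $\varphi$ is continuous on it. To see this, note that partition functions and unnormalized second moments are finite convex functions of $\lambda$, hence continuous. Testing (2) with the uniform density on a ball shows that $W_{\rm full}$ is locally bounded. Since $T\langle|p|^2\rangle_\mu\le W_{\rm full}$, the coefficients of $p$ are locally bounded, and (17) bounds the constant term of $\varphi$. Every subsequential limit solves (17) with $M\ge0$. A null vector $e$ of $M$ would give $e\cdot\nabla U_\lambda=0$ by (18), contradicting normalizability. Uniqueness now gives continuity.

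By (18), the linearization of (17) in $\varphi$ is

$$q\mapsto2q+T\,\nabla U_\lambda\cdot M^{-1}\nabla q .$$

It is injective on quadratics. If it annihilates $q$, then $T\operatorname{div}_\mu(M^{-1}\nabla q)=2(q-c)$ for a constant $c$. Integration against $\tanh(q-c)\,\mu$ gives

$$2\langle(q-c)\tanh(q-c)\rangle_\mu=-T\langle\operatorname{sech}^2(q-c)\,\nabla q\cdot M^{-1}\nabla q\rangle_\mu\le0 .$$

Thus $q$ is constant, and hence zero.

Near any task in $\mathcal A$, evaluating (17) at finitely many suitable points therefore determines $\varphi$ analytically, by the implicit function theorem. The remaining equations are analytic conditions on the task. So $\mathcal A$ is locally either null or a full neighborhood. Since $\mathcal T$ is connected, $\mathcal A$ is null or equals $\mathcal T$.

### B. If every task is affine, the family is harmonic

Suppose that $\mathcal A=\mathcal T$. Fix $\lambda$, and write $U=U_\lambda$, $\mathcal D=\nabla U\cdot\nabla$ and $f=V_a$. Differentiating (17) in $\lambda_a'$ at $\lambda'=\lambda$ gives quadratics $q_T$ with

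$$f+2q_T+T\mathcal Dq_T=0\qquad(T>0).$$

Assume $f\ne0$, so that $q_T\ne0$. Take a shortest linear relation $\sum_kc_kq_{T_k}=0$ with distinct $T_k$. Applying $\mathcal D$ gives

$$\Big(\sum_kc_k/T_k\Big)f=-2\sum_k(c_k/T_k)q_{T_k}.$$

The right side is nonzero, because otherwise we could shorten the relation. So $f$ lies in the span of the $q_T$, and this span is invariant under $\mathcal D$. Consequently $\mathcal D^kV_a$ is quadratic for every $k\ge0$, every $a$ and every $\lambda$.

Call an affine vector field $X$ *admissible* if $X\cdot\nabla U$ is quadratic. These fields form a vector space, which is independent of $\lambda$ because the $V_a$ are quadratic. Let $Z$ be the space of vectors $e$ for which $\partial_eU$ is affine, and put $Ke=\nabla\partial_eU$ for $e\in Z$. Every $Z$-valued affine field is admissible. We need three further facts.

**(i)** *If $Bx+c$ is admissible, then $BZ\subset Z$.* This follows by differentiating $(Bx+c)\cdot\nabla U$ along $e\in Z$.

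**(ii)** *If $B(x-x_0)$ is admissible and $B$ is symmetric positive semidefinite, then the range of $B$ lies in $Z$.* Expand $U$ at $x_0$ in eigen-coordinates of $B$. The operator $B(x-x_0)\cdot\nabla$ multiplies every monomial involving a coordinate in the range by a positive number. No such monomial of degree above two can occur.

**(iii)** *Let $q$ be quadratic, with Hessian $Q$ whose range lies in $Z$. If $\nabla q$ and $\nabla\mathcal Dq$ are admissible, then $\nabla q$ is $Z$-valued, and the Hessian of $\mathcal Dq$ has range in $Z$.*

To prove (iii), write $\nabla q=Qx+b$. Then $b$ is admissible, so $\partial_bU$ is quadratic. Its Hessian $B$ annihilates $Z$, and

$$\nabla^2\mathcal Dq=KQ+(KQ)^{\mathsf T}+B .$$

By (i) this matrix preserves $Z$. Since $(KQ)^{\mathsf T}$ has range in $Z$ and $Q$ vanishes on $Z^\perp$, the range of $KQ$ lies in $Z$. Subtracting a $Z$-valued field from $\nabla\mathcal Dq$, we find that $Bx+c$ is admissible for some $c$.

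If $b\ne0$, then $U$ is at most cubic on lines parallel to $b$. Integrability of $e^{-U}$ forces the cubic term to vanish and $\partial_b^2U$ to be positive almost everywhere. This affine function is therefore constant, so $Bb=0$. It follows that

$$\partial_b\big[(Bx+c)\cdot\nabla U\big]=(Bx+c)\cdot\nabla\partial_bU .$$

The left side is affine, while the right side has quadratic part $|Bx|^2$. Hence $B=0$ and $b\in Z$, which proves (iii).

Now $\nabla\mathcal Df$ is admissible for every $\lambda$. Varying $\lambda_a$ shows that $\nabla|\nabla f|^2$ is admissible. This field has the form $2(\nabla^2f)^2(x-x_0)$, so by (ii) the range of $\nabla^2f$ lies in $Z$. Induction with (iii) shows that every $\nabla\mathcal D^kV_a$ is $Z$-valued.

Let $S\subset Z$ be the span of all their values. For each $q=\mathcal D^kV_a$,

$$K\nabla q=\nabla\mathcal Dq-(\nabla^2q)\nabla U\in S .$$

Thus $\nabla^2U$ restricts to a constant map from $S$ to itself, and each $V_a$ depends only on $x_S$. The family is harmonic.

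For the converse, take a harmonic task with stiffness matrices $K_i,K_f>0$ on $S$. The linear part of (18) is solved on $S$ by

$$M^{-1}=T^{-1}K_i^{-1/2}\Big[\big(1+2TK_i+T^2K_i^{1/2}K_fK_i^{1/2}\big)^{1/2}-1\Big]K_i^{-1/2}.$$

Its constant part is a linear system for $p(0)$ with the invertible matrix $2+TK_f$. Taking $p=0$ along $S^\perp$ recovers the known Gaussian optimum [3,6,10], for which $u_t-U_0$ is quadratic in $x_S$. Combining these results with Theorem 2 gives the following dichotomy.

**Theorem 3.** *For an analytic family on $\Lambda$ as above, exactly one of the following holds.*

1. *The family is harmonic. With the quadratic functions on $S$ as fields, the gap is then zero for every task in $\mathcal T$.*
2. *Outside a closed null subset of $\mathcal T$, every finite family of $C^1$ fields has a strictly positive gap, even if it is designed for the particular task.*

## VI. Analytic examples

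In one dimension, write the affine map as $Mx+c$ with $M>0$. Equation (18) becomes

$$M\,U_f'(Mx+c)=U_i'(x)-\frac{2M}{T}\big[(M-1)x+c\big]. \tag{19}$$

### A. Quartic trap with variable stiffness

Take $U_\lambda=\lambda x^4/4$ with $\lambda>0$. The $x^2$ coefficient of (19) gives $c=0$, the $x$ coefficient gives $M=1$, and the $x^3$ coefficient gives $\lambda_f=\lambda_i$.

So whenever $\lambda_f\ne\lambda_i$, the protocols of [7] dissipate strictly more than the full-control optimum, at every duration. No finite enlargement of the controls removes the gap. Since (5) holds, ten suitably designed fields nevertheless make it as small as desired.

### B. Linearly biased double well

Take $U_\lambda=E_0[(x^2-1)^2/4-\lambda x]$ with $E_0>0$. The $x^3$ and $x^2$ coefficients give $M=1$ and $c=0$, and the constant term gives $\lambda_f=\lambda_i$. Both conclusions of the preceding example hold for every barrier height and duration.

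### C. An anharmonic task with zero gap

The exceptional set in Theorem 3 can contain nontrivial tasks. Take $U_i=x^4/4$ and $\varphi=hx^2/2$ with $h>0$. Equations (17) and (15) give, up to constants,

$$U_f=\frac{x^4}{4(1+hT)^4}-\frac{hx^2}{1+hT},\qquad u_t=\frac{x^4}{4(1+ht)^4}-\frac{hx^2}{2(1+ht)} .$$

The two fields $x^2$ and $x^4$ thus turn a single well into this double well at exactly the full-control cost. The protocol is an instance of scale-invariant driving, familiar from shortcuts to adiabaticity [17].

## VII. Discussion

Under the assumptions of Theorem 1, no positive lower bound on the gap can depend only on the task and the number of fields, once ten fields are allowed. A bound of this kind must also restrict the fields or the protocol, for instance through spatial resolution, amplitude or bandwidth. Our construction uses increasingly fine and deep wells. When $x$ describes several particles, it also uses many-body fields. We have not estimated how these resources grow as the tolerance shrinks, and we do not claim that five, seven and ten are the least possible counts.

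Theorems 2 and 3 make precise the special role of harmonic traps. They identify the analytic tasks for which a finite affine-control family can express the optimal transport solution, as required in [8]. For the anharmonic examples of [7], the approximation of full control by a fixed finite set of fields always leaves a positive error.

Analyticity of the end potentials enters through continuation to the focusing times, and we do not know whether smoothness would suffice. Affine dependence on the parameters is essential, since an arbitrary nonlinear family could use time itself as its single parameter. Underdamped dynamics and jump processes are outside the present results.

## Supplementary Information

### SM.1. A compactly supported near-optimal map

Restrict an optimal coupling of $\mu$ and $\rho^*$ to $K\times K$, where $K$ is a closed ball. Move its mass along straight lines in time $T$. Convolve the resulting density and current with a narrow, smooth, compactly supported probability kernel, and multiply both by $1-\epsilon$. Call the results $\sigma_t$ and $j_t$.

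Since $\mu$ is positive and continuous, a sufficiently narrow kernel gives $\sigma_0<\mu$. Then $\rho_t=\mu-\sigma_0+\sigma_t$ is a smooth positive probability density. The velocity $j_t/\rho_t$ is smooth and compactly supported, and by convexity its action is at most $\mathcal W(\mu,\rho^*)^2/T$. Let $\Phi$ be its flow at time $T$. It follows that $\nu=\rho_T$ and $\mathcal C\le\mathcal W(\mu,\rho^*)^2/T$.

Split $\rho_f=\epsilon\rho_f+(1-\epsilon)\rho_f$. The log-sum inequality gives

$$D(\nu|\rho_f)\le\int(\mu-\sigma_0)\Big(\Big|\ln\frac\mu{\rho_f}\Big|+\ln\frac1\epsilon\Big)+\int\sigma_T\ln\frac{\sigma_T}{(1-\epsilon)\rho_f}.$$

Shrink the kernel, then let $K$ exhaust $\mathbb R^n$, and finally let $\epsilon\to0$. The first term tends to zero by (5). Convolution does not increase $\int\sigma\ln\sigma$, and the restricted second marginals increase to $\rho^*$. The second term therefore has upper limit at most $D(\rho^*|\rho_f)$. This proves (7).

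### SM.2. Lattice coordinates

Choose a smooth function $g\ge0$ on $[0,\infty)$ with

$$g'>0,\qquad |(1/g')'|\le1,\qquad e^{g(|x|^2)}\ge|\nabla U_i(x)| .$$

Such a function is obtained by taking $g(0)$ large and $1/g'$ a sufficiently small positive smooth function with Lipschitz constant at most one.

Put $\Theta(x)=e^{g(s)}x$, where $s=|x|^2$. Then $\nabla\Theta=e^g(1+2g'xx^{\mathsf T})$, so $|Y_l|\le e^{-g}$ and $|Y_l\cdot\nabla U_i|\le1$. Each $Y_l$ preserves the measure $\det\nabla\Theta\,dx$. Hence

$$|\nabla\cdot Y_l|=|Y_l\cdot\nabla\ln\det\nabla\Theta|\le2\sqrt s\left[\frac{ng'}{1+2sg'}+\frac{2g'+2s|g''|}{(1+2sg')^2}\right].$$

For $s\ge1$ this is at most $(n+3)/\sqrt s$. It is bounded for $s\le1$ by continuity.

### SM.3. Regularity of the full-control optimum

Let $\nabla\psi^*$, with $\psi^*$ convex, be the optimal map from $\rho^*$ to $\mu$. Varying $\rho^*$ along smooth compactly supported flows, as in [18], gives

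$$\nabla\rho^*+\rho^*\nabla U_f=\frac2T(\nabla\psi^*-y)\rho^* .$$

The right side is integrable, so $\rho^*\in W^{1,1}_{\rm loc}$.

The interior $O$ of $\{\psi^*<\infty\}$ is convex and carries $\rho^*$. On it, the equation integrates to

$$\rho^*\propto\exp\big[-U_f+(2\psi^*-|y|^2)/T\big].$$

If $O\ne\mathbb R^n$, this density would be bounded away from zero on $O$ near a boundary point, and would vanish outside $O$. That is impossible for a $W^{1,1}_{\rm loc}$ function. So $\rho^*$ is positive and locally Lipschitz on $\mathbb R^n$.

We now use the whole-space form of Caffarelli's regularity theorem [19,20]. It states that the optimal map between two positive, locally Hölder probability densities on $\mathbb R^n$ is a diffeomorphism of $\mathbb R^n$ with locally Hölder derivative.

Let $\psi$ be the Legendre transform of $\psi^*$, and put $\varphi=(\psi-|x|^2/2)/T$. The change-of-variables formula is then (14). This is an elliptic equation with analytic nonlinearity. Its $C^{2,\alpha}_{\rm loc}$ solutions are smooth by Schauder theory and analytic by [21]. For $t<T$, the map $x+tp$ is the gradient of a strongly convex analytic function, so it too is an analytic diffeomorphism.
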